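# Sharp Acceptance and Convergence Rates for Low Rank Independence Samplers in Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs sampling for a hierarchical Bayesian linear inverse problem requires a high-dimensional Gaussian draw at every iteration. Brown, Saibaba and Vallélian replaced this draw by an independence sampler with a low-rank proposal. They computed the mean and variance of its acceptance ratio for fixed noise and prior precisions. We determine the acceptance and rejection probabilities themselves, at every state, up to absolute constants. We then let the precisions be unknown, with Gamma priors, and find the convergence rate of the whole chain. It is geometric if and only if the proposal has the rank of the forward operator or that operator is injective. Otherwise it is polynomial, and we give the exact exponent. An inexpensive change to the proposal mean attains the best exponent available at a given rank. For randomized approximations, we bound the rejection rate independently of the dimension and give a matching lower bound.

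## 1 Introduction

In imaging, geophysics and many other fields, an unknown object must be inferred from noisy and indirect data. The Bayesian formulation of such a problem combines the data with prior information, and the posterior distribution describes the remaining uncertainty [22]. When the noise level and the scale of the prior are also unknown, the posterior is commonly explored by block Gibbs sampling [4]. Most of the work then goes into drawing a Gaussian vector whose covariance changes at each iteration.

Brown, Saibaba and Vallélian [8] avoid this cost with the low rank independence sampler (LRIS), whose proposal keeps $k$ eigenpairs of the prior-preconditioned Hessian. Their main theorem gives the mean and variance of the acceptance ratio for fixed precisions. A second theorem bounds the mean ratio for a randomized approximation. The acceptance probability, however, is the mean of the ratio truncated at one, and it can be exponentially small when the mean ratio equals one. The effect of the proposal on the full chain, in which the precisions move, is left open in [8].

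Low-rank proposals have since been analyzed within one-block samplers [20] and constructed by Golub–Kahan bidiagonalization [9]. For a fixed target, there are exact convergence rates for independence samplers [23], sharp run-length requirements [6], and mixing bounds for proposals built from approximate operators [10]. Exact block Gibbs samplers for closely related linear models are geometrically ergodic [19], and comparison theorems transfer convergence bounds from Gibbs to Metropolis-within-Gibbs chains [2, 13, 17]. To our knowledge, these works give neither uniform two-sided estimates of the LRIS acceptance probability nor the convergence rate of the full chain.

We supply both. Theorem 1 strengthens the main theorem of [8] to two-sided estimates of the acceptance and rejection probabilities. Theorems 2 and 3 remove the assumption of fixed precisions and give the exact dependence of the convergence rate on $k$. Theorem 4 replaces the randomized bound of [8], which deteriorates as the mesh is refined, by one of optimal order.

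Section 2 sets up the model and Section 3 states the results. Section 4 evaluates them in examples, and Section 5 discusses their scope. The proofs are collected in the Appendix.

## 2 The Hierarchical Bayesian Inverse Problem

The data are $b=Ax+\epsilon$, where $A\in\mathbb R^{m\times n}$ has rank $r\ge1$ and $\epsilon\sim\mathcal N(0,\mu^{-1}I)$. The prior is $x\mid\sigma\sim\mathcal N(0,\sigma^{-1}(L^\top L)^{-1})$, with $L$ invertible. We work with $y=Lx$, which changes neither acceptance probabilities nor total variation distances. Put
$$H=L^{-\top}A^\top AL^{-1},\qquad s=L^{-\top}A^\top b\in\operatorname{range}(H).$$
The prior-preconditioned Hessian $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $\phi_j$. Given $\theta=(\mu,\sigma)$, the posterior of $y$ is
$$h_\theta=\mathcal N(\bar y,\Lambda^{-1}),\qquad \Lambda=\sigma I+\mu H,\qquad \bar y=\mu\Lambda^{-1}s .$$
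We write $\rho_j=\mu\lambda_j/\sigma$.

Unknown precisions receive independent priors $\mu\sim\mathrm{Gamma}(a_\mu,b_\mu)$ and $\sigma\sim\mathrm{Gamma}(a_\sigma,b_\sigma)$, with positive shapes and rates. Writing $\pi$ for all posterior densities, we have
$$\pi(y,\theta)\propto\mu^{\beta_1-1}\sigma^{\beta_2-1}e^{-\mu S(y)-\sigma R(y)},\tag{1}$$
where
$$\beta_1=a_\mu+\tfrac m2,\quad \beta_2=a_\sigma+\tfrac n2,\quad S(y)=b_\mu+\tfrac12\|AL^{-1}y-b\|^2,\quad R(y)=b_\sigma+\tfrac12\|y\|^2 .$$
Given $y$, the precisions are independent Gamma variables with rates $S(y)$ and $R(y)$. The marginal posterior is $\pi(y)\propto S(y)^{-\beta_1}R(y)^{-\beta_2}$.

## 3 Independence Samplers with Low-Rank Proposals

We recall the sampler of [8] and then analyze it, first for fixed and then for unknown precisions.

### 3.1 Independence Sampling within Gibbs

Let $g_\theta$ be a proposal density. One iteration of the full chain is as follows.

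> **Algorithm 1.** Given $(y_{t-1},\theta_{t-1})=(y,\theta)$:
>
> 1. Draw $z\sim g_\theta$ and compute $\eta(z,y)=h_\theta(z)g_\theta(y)/\{h_\theta(y)g_\theta(z)\}$.
> 2. Set $y_t=z$ with probability $\min\{1,\eta(z,y)\}$, and $y_t=y$ otherwise.
> 3. Draw $\theta_t\sim\pi(\theta\mid y_t)$.

We study three acceptance probabilities:
$$\alpha_\theta(y)=\mathbb E_{z\mid y}\min\{1,\eta(z,y)\},\qquad \bar\alpha_\theta=\int\alpha_\theta(y)h_\theta(y)\,dy,\qquad \alpha(y)=\int\alpha_\theta(y)\pi(\theta\mid y)\,d\theta .$$
The first two refer to fixed precisions, at a given state and in stationarity. The third is the probability that the full chain moves away from $y$.

### 3.2 The Proposal Distribution

Let $\widehat H$ be a positive semidefinite approximation of $H$ with $\operatorname{range}(\widehat H)\subseteq\operatorname{range}(H)$. The basic example is the spectral truncation $\sum_{j\le k}\lambda_j\phi_j\phi_j^\top$. The LRIS proposal is
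$$g_\theta=\mathcal N(\hat y,\widehat\Lambda^{-1}),\qquad \widehat\Lambda=\sigma I+\mu\widehat H,\qquad \hat y=\mu\widehat\Lambda^{-1}s .\tag{2}$$
The linear terms of $\log h_\theta$ and $\log g_\theta$ agree, so
$$\eta(z,y)=w(z)/w(y),\qquad w(y)=\exp\{-\tfrac\mu2y^\top(H-\widehat H)y\}.$$

We also introduce a variant. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(\widehat H)$, and fix a threshold $0\le T<\infty$. The *safeguarded LRIS* uses (2) when $\mu/\sigma\le T$. Otherwise it replaces the mean by $\hat y=\mu\widehat\Lambda^{-1}\Pi s$.

### 3.3 Analysis of Acceptance Probability

Fix $\theta$ and a state $y$, and use the proposal (2). For real $\ell$, define
$$N_\ell=\frac1{\mathbb E[w(z)^\ell]},\qquad e_\ell=\mathbb E_{z\mid y}[\eta(z,y)^\ell]=\frac1{N_\ell\,w(y)^\ell},\qquad v_\ell^2=-\frac{d^2}{d\ell^2}\log N_\ell .$$
The moment $e_\ell$ may be infinite for negative $\ell$. For spectral truncation, put $\varepsilon_j=\mu\sigma^{-1/2}\phi_j^\top s$. If $1+\ell\rho_{k+1}>0$, Gaussian integration gives
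$$\log N_\ell=\frac12\sum_{j>k}\Big[\log(1+\ell\rho_j)+\frac{\ell\rho_j\varepsilon_j^2}{1+\ell\rho_j}\Big],\qquad v_\ell^2=\sum_{j>k}\Big[\frac{\rho_j^2}{2(1+\ell\rho_j)^2}+\frac{\rho_j^2\varepsilon_j^2}{(1+\ell\rho_j)^3}\Big].$$
For positive integers $\ell$, the $N_\ell$ are the constants of [8], whose Theorem 1 evaluates $e_1$ and $e_2-e_1^2$. The probabilities of acceptance and rejection are governed by fractional and negative $\ell$.

Below, $U\asymp V$ means $cV\le U\le CV$ for positive constants $c$ and $C$.

**Theorem 1.** *Suppose $0\preceq\widehat H\preceq H$ and $\widehat H\ne H$. The following estimates hold at every state $y$, with absolute constants.*

*(a) If $\ell$ minimizes $e_\ell$ over $[0,1]$, then*
$$\alpha_\theta(y)\asymp\frac{e_\ell}{1+\ell(1-\ell)v_\ell}.$$

*(b) Let $\delta=\max\{0,-\mathbb E_{z\mid y}\log\eta(z,y)\}$. If $\ell$ minimizes $e_\ell$ over $(-\infty,0]$, then*
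$$1-\alpha_\theta(y)\asymp\frac{e_\ell\,(v_\ell+\delta)}{(1+|\ell|v_\ell)(1+|\ell|v_\ell+v_\ell+\delta)}.$$

*Proof.* Given in Appendix A.

The constants do not depend on the dimension, spectrum, data, precisions or state. No central limit approximation is involved, so a single discarded eigenvalue may dominate. The mean ratio $e_1$ is always an upper bound on $\alpha_\theta(y)$. It has the right order when the minimizer in (a) is $\ell=1$, but it can otherwise be exponentially too large (Section 4.1).

The proof uses classical exponential tilting [3], together with a uniform density estimate for convex Gaussian quadratic forms. Related two-sided bounds concern the maximum of such densities [5], or their tails up to constants in the exponent [24].

Now let $\theta$ be unknown. Write $k=\operatorname{rank}(\widehat H)$ and $d=r-k$. We no longer require $\widehat H\preceq H$. Set
$$\chi=\begin{cases}1&\text{for the LRIS (2) with }\Pi s\neq s,\\ 0&\text{for the LRIS (2) with }\Pi s=s,\text{ and for the safeguarded LRIS.}\end{cases}$$
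If $k<r$ and $\widehat H$ is chosen without reference to $b$, then the LRIS has $\chi=1$ for almost every $b$.

**Theorem 2.** *Under the posterior (1),*
$$\alpha(y)\asymp\omega(y):=\Big(\frac{S(y)}{R(y)}\Big)^{d/2}\min\Big\{1,\frac{S(y)}{\sqrt{R(y)}}\Big\}^{\chi(\beta_1-d/2)},\qquad y\in\mathbb R^n .$$
*The constants depend on the model, the data and the sampler, but not on $y$.*

*Proof.* Given in Appendix A.

Thus the chain lingers at states that fit the data but have a large component in the null space of $H$. Since the precisions are redrawn after each rejection, the acceptance probability there is only polynomially small.

**Convergence of the Full Chain.** Let $\mathcal D_t$ be the total variation distance between the law of $(y_t,\theta_t)$ and the posterior. The chain is geometrically ergodic if, for some $\varrho<1$, we have $\mathcal D_t=O(\varrho^t)$ from every starting point.

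**Theorem 3.** *If $k=r$ or $r=n$, Algorithm 1 is geometrically ergodic. If $k<r<n$, then from every starting point*
$$\mathcal D_t\asymp t^{-\tau}\quad\text{as }t\to\infty,\qquad \tau=\begin{cases}\dfrac{4a_\sigma+2r}{2a_\mu+m+r-k},&\chi=1,\\[3mm] \dfrac{2a_\sigma+r}{r-k},&\chi=0 .\end{cases}$$
*Here the constants may also depend on the starting point.*

*Proof.* Given in Appendix A.

Under spectral truncation, the sampler is uniformly ergodic for each fixed $\theta$ [8, Proposition 3]. Nevertheless, if $A$ has a null space, discarding one nonzero eigenvalue destroys geometric ergodicity of the full chain. This can also invalidate Monte Carlo standard errors.

**Corollary 1.** *Let $k<r<n$ and run the chain in stationarity. If $\tau>1$, then $\lim_{N\to\infty} N^{-1}\operatorname{Var}\sum_{t=1}^Nf(y_t)$ is finite for every bounded $f$. If $\tau\le1$, it is infinite whenever $f$ is the indicator of a bounded set of positive volume. The second case occurs exactly when $\chi=1$ and $k\le m-r+2a_\mu-4a_\sigma$.*

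*Proof.* Given in Appendix A.

The safeguard therefore always gives finite asymptotic variances for bounded functions. No other choice of mean or rank-$k$ update gives a larger exponent.

**Proposition 1.** *Let $k<r<n$. Run Algorithm 1 with any measurable family $g_\theta=\mathcal N(\hat y_\theta,(\sigma I+M_\theta)^{-1})$, where $M_\theta\succeq0$ has rank at most $k$. Suppose $y_0$ has a bounded density with bounded support and $\theta_0\sim\pi(\theta\mid y_0)$. Then, for some $c>0$ and all large $t$,*
$$\mathcal D_t\ge c\,t^{-(2a_\sigma+r)/(r-k)} .$$

*Proof.* Given in Appendix A.

For our model, the low-rank Golub–Kahan proposal of Buser and Chung [9] has the form (2), with $\widehat H$ the compression of $H$ to a Krylov space containing $s$. Hence it has $\chi=0$ and also attains the optimal exponent.

### 3.4 Randomized Low-Rank Approximations

Let $\Omega\in\mathbb R^{n\times(k+p)}$ have independent standard Gaussian entries, independent of $b$. Here $k$ is a target rank and $p$ an oversampling parameter. Let $Q$ be an orthonormal basis of $\operatorname{range}(H\Omega)$. As in [8, 14], take $\widehat H=QQ^\top HQQ^\top$. Theorems 2 and 3 apply to this matrix with its actual rank. For fixed precisions, the relevant quantity is
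$$\Delta_k=\Big(\sum_{j>k}\rho_j^2\Big)^{1/2}.$$

**Theorem 4.** *(a) Let $k,p\ge2$ and $k+p\le n$, and use the proposal (2). For every $b$ and $\theta$,*
$$\mathbb E_\Omega[1-\bar\alpha_\theta]\le\big(1-e^{-K\Delta_k^2}\big)^{1/2},\qquad K=2\Big(1+\frac k{p-1}\Big)\Big(\frac14+\sigma\|\bar y\|^2\Big).$$
*If we also average over $b$, drawn from the model given $\theta$, the bound holds with $\sigma\|\bar y\|^2$ replaced by $1$. For spectral truncation, both bounds hold without the factor $2(1+k/(p-1))$.*

*(b) For every $b$, every Gaussian proposal with precision $\sigma I+M$ and $\operatorname{rank}(M)\le k$ satisfies*
$$1-\bar\alpha_\theta\ge\tfrac1{400}\min\{1,\Delta_k\}.$$

*Proof.* Given in Appendix A.

With $p=k+1$, the average rejection rate is at most $\min\{1,\sqrt5\,\Delta_k\}$. So $2k+1$ random vectors do as well, up to an absolute constant, as any rank-$k$ proposal, even one adapted to the data. Part (b) follows quickly from [12] and parallels the optimality results of [21].

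The bound in [8, Theorem 2] has an exponent of size at least $\mu\lambda_{k+1}\|z\|^2$ in our coordinates. Its mean is at least $(n-k-p)\rho_{k+1}$, which grows with $n$. The argument there also uses $w\le1$, which for this $\widehat H$ requires $\operatorname{range}(Q)$ to be invariant under $H$. Theorem 4 needs no bound on $w$.

### 3.5 Computational Costs

The safeguard requires one computation of $\Pi s$, at a cost of $O(nk)$ operations. When it is active, the weight becomes $w(z)\exp\{\mu z^\top(s-\Pi s)\}$. This adds one inner product per iteration and no products with $A$.

## 4 Illustrations

The following examples are direct evaluations of our formulas.

### 4.1 Model Spectra

Suppose the $d$ discarded nonzero eigenvalues have $\rho_j=1$ and $\varepsilon_j=0$, so that $N_\ell=(1+\ell)^{d/2}$. At a state with $w(y)=2^{-d/2}$, the mean acceptance ratio is exactly one. The minimizer in Theorem 1(a) is $\ell=1/\log2-1$, and
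$$\alpha_\theta(y)\asymp d^{-1/2}\big(\tfrac12e\log 2\big)^{d/2}=d^{-1/2}(0.942\ldots)^{d/2}.$$

Next let $\lambda_j=j^{-2}$ and $1\le k\le n/2$, so that $\Delta_k\asymp(\mu/\sigma)k^{-3/2}$. By Theorem 4, on all sufficiently fine meshes, a small average rejection rate $q$ requires a rank of order $\{\mu/(\sigma q)\}^{2/3}$, and this rank suffices. The randomized bound of [8] needs a rank growing at least like $\sqrt n$.

### 4.2 CT Image Reconstruction

The tomography example of [8] has $m=r=5000$ and $n=16384$. With $a_\mu=a_\sigma=0.1$, Theorem 3 gives the following exponents.

| Rank $k$ | LRIS | Safeguarded LRIS |
|---|---|---|
| 2500 | 1.33 | 2.00 |
| 4500 | 1.82 | 10.0 |
| 4999 | 1.9996 | 5000.2 |
| 5000 | geometric | geometric |

The rank used in [8] is 5000, and no smaller rank gives geometric ergodicity. With the same priors and a forward operator satisfying $r<n$ and $m\ge2r$, every LRIS with $\chi=1$ falls in the infinite variance case of Corollary 1.

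## 5 Discussion

For fixed precisions, the discarded eigenpairs determine the acceptance and rejection probabilities of the LRIS up to absolute constants. For unknown precisions, the convergence exponent depends on how many nonzero eigenvalues are discarded, and not on their size. Safeguarding the mean gives the best exponent, while a large threshold leaves the sampler unchanged at typical precisions.

We have not optimized the absolute constants. The constants in Theorems 2 and 3 depend on the problem, and the polynomial rate comes from a region of small posterior probability, so it may be invisible in a run of moderate length. Proposition 1 concerns Algorithm 1 and does not cover chains with additional moves. The convergence rate under the proper Jeffreys prior, also considered in [8], is not treated here.

## Appendix A. Proofs

**Lemma 1.** *Let $X$ be a convex quadratic polynomial of a Gaussian vector, with mean $0$, variance $1$ and distribution function $F$. Then $X$ has a density at most $10$ on $[-\frac1{10},\infty)$. For $|u|\le\frac1{10}$, the density at $u$ is at least an absolute constant $c_0>0$, and $\frac1{101}\le F(u)\le\frac{100}{101}$.*

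*Proof.* Write $X=\sum_j[p_j(G_j^2-1)+q_jG_j]$, where the $G_j$ are independent standard Gaussians and $\sum_j(2p_j^2+q_j^2)=1$. The characteristic function $\varphi$ satisfies
$$|\varphi(t)|^{-4}=\prod_j(1+4p_j^2t^2)\exp\Big(\frac{2q_j^2t^2}{1+4p_j^2t^2}\Big)\ge\prod_j(1+4p_j^2t^2+2q_j^2t^2)\ge1+2t^2 .$$
Inserting this bound and integrating by parts,
$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\varphi(t)}{t^2}\,dt\ge\frac2\pi\int_0^\infty(1+2t^2)^{-5/4}dt\ge\frac2\pi\int_0^\infty(1+2t^2)^{-3/2}dt=\frac{\sqrt2}\pi>\frac25 .$$
Thus $\mathbb EX_+=\mathbb E(-X)_+\ge\frac15$. It follows that $\mathbb E(u-X)_+\ge\frac1{10}$ for $u\ge-\frac1{10}$, and $\mathbb E(X-u)_+\ge\frac1{10}$ for $u\le\frac1{10}$. For $|u|\le\frac1{10}$ we have $\mathbb E(X-u)^2\le1.01$, so the Cauchy–Schwarz inequality gives the bounds on $F$.

Prékopa's theorem [16] states that marginals of log-concave functions are log-concave. Since $\{(G,u):X(G)\le u\}$ is convex, $F$ is log-concave. It is also continuous, because a nonconstant polynomial has null level sets. Hence $F$ is locally Lipschitz where it is positive, and there its right derivative satisfies
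$$F(u')\le F(u)\exp\{(u'-u)F'(u)/F(u)\}\quad\text{for all }u'.$$
For $u\ge-\frac1{10}$, integration over $u'<u$ gives $F'(u)\,\mathbb E(u-X)_+\le F(u)^2$, so $F'(u)\le10$.

For $|u|\le\frac1{10}$, take $u'=20$. Chebyshev's inequality gives $F(20)\ge\frac{399}{400}$, so
$$F'(u)\ge\frac1{101\cdot20.1}\log\Big(\frac{399}{400}\cdot\frac{101}{100}\Big)>0.\qquad\square$$

*Proof of Theorem 1:* Let $Z=-\log\eta(z,y)$, a nonconstant convex quadratic polynomial of $z$. Let $\mathbb E_\ell$ denote expectation under the density $e^{-\ell Z}g_\theta/e_\ell$, which is Gaussian whenever $e_\ell<\infty$. Then
$$(\log e_\ell)'=-\mathbb E_\ell Z,\qquad(\log e_\ell)''=\operatorname{Var}_\ell Z=v_\ell^2>0 .$$
The moment $e_\ell$ is finite on an interval $(\ell_-,\infty)$ with $-\infty<\ell_-<0$, and it tends to infinity as $\ell\downarrow\ell_-$. So both minimizers exist and are unique. Write $v=v_\ell$. Under $\mathbb E_\ell$, Lemma 1 applies to $X=(Z-\mathbb E_\ell Z)/v$.

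*1. Acceptance.* Changing measure,
$$\alpha_\theta(y)/e_\ell=\mathbb E_\ell\min\{e^{\ell Z},e^{-(1-\ell)Z}\}=:I_1\le1 .$$
If $\ell=0$, then $\mathbb E_\ell Z\le0$ and the integrand equals one on $\{X\le0\}$. If $\ell=1$, then $\mathbb E_\ell Z\ge0$ and it equals one on $\{X\ge0\}$. In both cases $I_1\ge1/101$.

If $0<\ell<1$, then $Z=vX$. Put $a_1=\ell v$ and $a_2=(1-\ell)v$. For every $u>0$, Lemma 1 bounds the probabilities of $\{-u\le X\le0\}$ and $\{0\le X\le u\}$ by $10u$. Integration by parts gives
$$I_1\le\frac{10}{a_1}+\frac{10}{a_2}=\frac{10}{\ell(1-\ell)v}.$$
Together with $I_1\le1$, this is the upper bound. For the lower bound, let $a=\min\{a_1,a_2\}\le2\ell(1-\ell)v$. Then
$$I_1\ge c_0\int_0^{1/10}e^{-au}\,du\ge\frac{c_0}{10+a}.$$

*2. Rejection.* If $\ell=0$, then $Z=\delta+vX$ and $1-\alpha_\theta(y)=\mathbb E(1-e^{-Z})_+$. This lies between $(1-e^{-\delta-v/10})/101$ and $\min\{1,\delta+v\}$, as required.

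If $\ell<0$, then $Z=vX$. Also $\delta=0$, because $\mathbb E_0Z<\mathbb E_\ell Z=0$. With $a=|\ell|v$,
$$(1-\alpha_\theta(y))/e_\ell=\mathbb E_\ell\big[e^{-aX}(1-e^{-vX});\,X>0\big]=:I_2 .$$
We must show that $I_2\asymp v/\{(1+a)(1+a+v)\}$. For $a\ge1$, the density bound gives $I_2\le10v/\{a(a+v)\}$. For $a\le1$, we use $I_2\le\min\{1,v\}$. These give the upper bound.

For the lower bound, put $u_0=1/\{10(1+a)\}$. On $[0,u_0]$ we have $1-e^{-vu}\ge vu/(1+vu_0)$, so
$$I_2\ge c_0e^{-1/10}\frac{vu_0^2}{2(1+vu_0)},$$
which has the stated order. $\square$

The remaining proofs use the affinity $\mathcal B_\theta=\int\sqrt{h_\theta g_\theta}$. For Gaussians it equals
$$\mathcal B_\theta=\frac{(\det\Lambda\det\widehat\Lambda)^{1/4}}{\det\{(\Lambda+\widehat\Lambda)/2\}^{1/2}}\exp\Big\{-\frac14(\hat y-\bar y)^\top(\Lambda^{-1}+\widehat\Lambda^{-1})^{-1}(\hat y-\bar y)\Big\}.\tag{3}$$
Since $\det(\Lambda+\widehat\Lambda)\ge\det\Lambda$ and $\Lambda,\widehat\Lambda\succeq\sigma I$,
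$$\mathcal B_\theta\le2^{n/2}(\det\widehat\Lambda/\det\Lambda)^{1/4}e^{-\sigma\|\hat y-\bar y\|^2/8}.\tag{4}$$

Until the proof of Theorem 4, the constants $c$ and $C$ may depend on the model, data and sampler. Split $y=y'+y''$, with $y'\in\operatorname{range}(H)$ and $y''\in\ker H$. Then
$$S\asymp1+\|y'\|^2,\quad R\asymp1+\|y\|^2,\quad\det\Lambda\asymp(\sigma+\mu)^r\sigma^{n-r},\quad\det\widehat\Lambda\asymp(\sigma+\mu)^k\sigma^{n-k}.\tag{5}$$
Integrating (1) over $y$ gives
$$\pi(\theta)\le C\mu^{\beta_1-1}\sigma^{\beta_2-1}(\det\Lambda)^{-1/2}e^{-b_\mu\mu}.\tag{6}$$
Note that $\beta_1>r/2\ge d/2$. Put
$$\kappa=a_\sigma+r/2,\qquad\gamma=d/2+\chi(\beta_1-d/2)/2,$$
so that $\tau=\kappa/\gamma$ when $d>0$.

The sequence $(y_t)_{t\ge1}$ is a Markov chain with kernel
$$P(y,dz)=\frac{J(y,z)}{\pi(y)}\,dz+(1-\alpha(y))\,\delta_y(dz),\qquad J(y,z)=\int\min\{\pi(y,\theta)g_\theta(z),\,\pi(z,\theta)g_\theta(y)\}\,d\theta .$$
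As $J$ is symmetric, $P$ is reversible. Its Dirichlet form on $L^2(\pi)$ is
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\iint J(y,z)\{f(y)-f(z)\}^2\,dy\,dz .$$
The standard positivity argument for independence samplers applies. With $q=g_\theta/h_\theta$, the integrand defining $J$ equals $\pi(\theta)h_\theta(y)h_\theta(z)\int_0^\infty1_{u<q(y)}1_{u<q(z)}\,du$, a positive semidefinite kernel. Hence $0\preceq P\preceq I$.

Finally, bounding the minimum by the geometric mean gives, for any proposal family,
$$\pi(y)\alpha(y)=\int J(y,z)\,dz\le\int\pi(\theta)\sqrt{h_\theta(y)g_\theta(y)}\;\mathcal B_\theta\,d\theta .\tag{7}$$

Call a pair $\mathbf j=(i,l)$ of nonnegative integers *admissible* if $\chi=0$ or $l\le i$. Define
$$D_{\mathbf j}=\{y:\|y'\|^2\le2^i,\ \|y''\|^2\le2^{i+l}\},\qquad m_{\mathbf j}=2^{-i\beta_1-(i+l)\beta_2-ld/2}\,|D_{\mathbf j}| ,$$
where $|\cdot|$ denotes volume. Since $|D_{\mathbf j}|=|D_{\mathbf 0}|\,2^{in/2+l(n-r)/2}$,
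$$m_{\mathbf j}=|D_{\mathbf 0}|\,2^{-i(\beta_1+a_\sigma)-l(\kappa+d/2)}.\tag{8}$$

**Lemma 2.** *Summing over admissible pairs,*
$$J(y,z)\ge c\sum_{\mathbf j}m_{\mathbf j}|D_{\mathbf j}|^{-2}\,1_{D_{\mathbf j}}(y)\,1_{D_{\mathbf j}}(z).$$
*Moreover, every $y$ lies in some admissible $D_{\mathbf j}$ with $m_{\mathbf j}/|D_{\mathbf j}|\asymp\pi(y)\omega(y)$.*

*Proof.* The rectangles $\Theta_{\mathbf j}=(2^{-i-1},2^{-i}]\times(2^{-i-l-1},2^{-i-l}]$ are disjoint. Take $\mathbf j$ admissible, $\theta\in\Theta_{\mathbf j}$ and $y\in D_{\mathbf j}$. Then $\mu S(y)+\sigma R(y)\le C$, so
$$\pi(y,\theta)\ge c\,\mu^{\beta_1-1}\sigma^{\beta_2-1}.$$
The range condition on $\widehat H$ gives $y^\top\widehat\Lambda y\le\sigma\|y\|^2+C\mu\|y'\|^2\le C$. With $\widehat H^+$ the pseudoinverse,
$$\hat y^\top\widehat\Lambda\hat y\le\mu\,s^\top\widehat H^+s+(\mu^2/\sigma)\|s-\Pi s\|^2,$$
and the last term is absent when the safeguard is active. When it is inactive, the safeguarded LRIS has $\mu^2/\sigma\le T$. For the LRIS with $\chi=0$ the last term vanishes, and for $\chi=1$ admissibility gives $\mu^2/\sigma\le2$.

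So $\hat y^\top\widehat\Lambda\hat y\le C$ in all cases, and
$$g_\theta(y)\ge c(\det\widehat\Lambda)^{1/2}\asymp2^{-in/2-l(n-k)/2}\asymp2^{-ld/2}/|D_{\mathbf j}|.$$
The same bounds hold at $z\in D_{\mathbf j}$. Integrating over $\Theta_{\mathbf j}$ and summing proves the first claim.

Given $y$, let $i_0\le j_0$ be the least nonnegative integers with $\|y'\|^2\le2^{i_0}$ and $\|y\|^2\le2^{j_0}$. Then $2^{i_0}\asymp S$ and $2^{j_0}\asymp R$. Put $i=\max\{i_0,\chi\lceil j_0/2\rceil\}$ and $l=j_0-i$. This pair is admissible, $y\in D_{\mathbf j}$, and $S/2^i\asymp\min\{1,S/\sqrt R\}^\chi$. Therefore
$$\frac{m_{\mathbf j}}{|D_{\mathbf j}|\,\pi(y)}\asymp\Big(\frac S{2^i}\Big)^{\beta_1}\Big(\frac{2^i}R\Big)^{d/2}\asymp\omega(y).\qquad\square$$

*Proof of Theorem 2:* Integrating the bound of Lemma 2 over $z$ gives $\alpha\ge c\,\omega$.

For the upper bound, write $\pi(\theta)\sqrt{h_\theta(y)g_\theta(y)}=\sqrt{\pi(y,\theta)}\sqrt{\pi(\theta)g_\theta(y)}$ and use $g_\theta\le(\det\widehat\Lambda)^{1/2}$. Then (1) and (4)–(7) give
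$$\pi(y)\alpha(y)\le C\iint\mu^{\beta_1-d/2-1}\sigma^{\beta_2+d/2-1}e^{-(\mu S+\sigma R)/2}\,e^{-\sigma\|\hat y-\bar y\|^2/8}\,d\mu\,d\sigma .\tag{9}$$
Dropping the last factor yields $\alpha\le C(S/R)^{d/2}$. This completes the case $\chi=0$.

Let $\chi=1$. Then $\|\hat y\|\ge(\mu/\sigma)\|s-\Pi s\|$, while $\|\bar y\|\le\|H^+s\|$. So the last factor in (9) is at most $\exp(C_1\sigma-c\mu^2/\sigma)$ for some $C_1$. If $R\ge4C_1$, integrating first over $\mu$ gives
$$\pi(y)\alpha(y)\le C\int\sigma^{\beta_2+\gamma-1}e^{-\sigma R/4}\,d\sigma\le CR^{-\beta_2-\gamma}.$$
Hence $\alpha\le CS^{\beta_1}R^{-\gamma}=C(S/R)^{d/2}(S/\sqrt R)^{\beta_1-d/2}$. Together, the two upper bounds give $\alpha\le C\omega$. On the bounded set $\{R<4C_1\}$, we simply use $\alpha\le1\le C\omega$. $\square$

The next lemma is a weighted Poincaré inequality. Its proof chains local averages, in the manner of Jerison [15].

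**Lemma 3.** *Let $f$ be bounded, and let $f_{\mathbf 0}$ be its Lebesgue average over $D_{\mathbf 0}$. Then*
$$\int(f-f_{\mathbf 0})^2\,\omega\,d\pi\le C\,\mathcal E(f).$$

*Proof.* Let $f_{\mathbf j}$ and $V_{\mathbf j}$ be the mean and variance of $f$ under the uniform law on $D_{\mathbf j}$. The two parts of Lemma 2 give
$$\mathcal E(f)\ge c\sum_{\mathbf j} m_{\mathbf j}V_{\mathbf j},\qquad\int(f-f_{\mathbf 0})^2\omega\,d\pi\le C\sum_{\mathbf j} m_{\mathbf j}\{V_{\mathbf j}+(f_{\mathbf j}-f_{\mathbf 0})^2\}.$$

Arrange the admissible pairs in a tree rooted at $\mathbf 0$. The parent of $(i,l)$ is $(i,l-1)$ if $l>0$, and $(i-1,0)$ if $l=0<i$. The depth of $\mathbf j$ is $|\mathbf j|=i+l$.

The set belonging to the parent of $\mathbf j$ lies in $D_{\mathbf j}$ and has at least $2^{-n/2}$ times its volume. So the squared difference of the two means is at most $2^{n/2}V_{\mathbf j}$. The Cauchy–Schwarz inequality along the path from the root gives
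$$(f_{\mathbf j}-f_{\mathbf 0})^2\le C\sum_{\mathbf j'\text{ on the path to }\mathbf j}2^{(|\mathbf j|-|\mathbf j'|)/2}\,V_{\mathbf j'} .$$

Every descendant of $\mathbf j'$ is coordinatewise at least $\mathbf j'$. The coefficients $\beta_1+a_\sigma$ and $\kappa+d/2$ in (8) both exceed $1/2$. Hence the sum of $m_{\mathbf j}2^{(|\mathbf j|-|\mathbf j'|)/2}$ over $\mathbf j'$ and its descendants is at most $Cm_{\mathbf j'}$. Exchanging the order of summation gives $\sum m_{\mathbf j}(f_{\mathbf j}-f_{\mathbf 0})^2\le C\sum m_{\mathbf j}V_{\mathbf j}$. $\square$

*Proof of Theorem 3:* For $t\ge1$, the conditional law of $\theta_t$ given $y_t$ is $\pi(\theta\mid y_t)$. So $\mathcal D_t$ is the distance between the law of $y_t$ and $\pi(y)$. Step 3 below is the usual weak Poincaré argument [1, 18]. Step 4 uses the familiar link between rejections and slow convergence (see, e.g., [7]).

*1. Decomposing the law of $y_t$.* Fix $(y_0,\theta_0)$ and put $p_0(z)=J(y_0,z)/\pi(y_0)$. The law of $y_t$ is $\zeta_t\delta_{y_0}+\nu_t$, where
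$$\zeta_t\le(1-\alpha(y_0))^{t-1},\qquad\nu_1\le g_{\theta_0},\qquad\nu_t=\nu_1P^{t-1}+\sum_{i=1}^{t-1}\zeta_i\,p_0P^{t-1-i}.\tag{10}$$
Since $\pi$ is bounded below by an inverse polynomial, $g_{\theta_0}/\pi$ is bounded and vanishes at infinity.

Given $z$, the precisions are Gamma variables with rates $S(z)\ge b_\mu$ and $R(z)\ge b_\sigma$. By (5),
$$\frac{p_0(z)}{\pi(z)}\le\frac1{\pi(y_0)}\int g_\theta(y_0)\pi(\theta\mid z)\,d\theta\le\frac{C}{\pi(y_0)}R(z)^{-(n-k)/2}.$$
Thus $p_0/\pi$ is bounded, and it vanishes at infinity if $k<n$. As $\sum_t\zeta_t\le1/\alpha(y_0)$, there is a constant $C_2$ with $\nu_t\le C_2\pi$ for all $t$.

Let $U_t=\sup_{|f|\le1}\operatorname{Var}_\pi(P^tf)$. For a measure $\nu\le C\pi$, reversibility and the Cauchy–Schwarz inequality give
$$\|\nu P^t-\nu(\mathbb R^n)\pi\|_{TV}\le C\,U_{\lfloor t/2\rfloor}.\tag{11}$$
Since $0\preceq P\preceq I$, we also have
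$$\operatorname{Var}_\pi f-\operatorname{Var}_\pi(Pf)\ge\mathcal E(f).\tag{12}$$

*2. The geometric cases.* If $k=r$, then $d=0$ and $\Pi s=s$, so $\omega=1$. If $r=n$, then $S\asymp R$, so $\omega\asymp1$. In both cases Lemma 3 and (12) give $U_t\le(1-c)^t$, and Theorem 2 gives $\inf\alpha>0$. Geometric ergodicity follows from (10) and (11).

*3. Upper bound for $k<r<n$.* For $u>0$,
$$\pi(R>u)\le C\int S^{-\beta_1}dy'\int\max\{u,\|y''\|^2/2\}^{-\beta_2}dy''\le Cu^{-\kappa}.$$
Also $\omega\ge cR^{-\gamma}$ everywhere. For $|f|\le1$, Lemma 3 therefore gives
$$\operatorname{Var}_\pi f\le\int(f-f_{\mathbf 0})^2d\pi\le Cu^\gamma\mathcal E(f)+Cu^{-\kappa}.$$
Choose $u$ so that the last term is half of $\operatorname{Var}_\pi f$. This yields $\mathcal E(f)\ge c(\operatorname{Var}_\pi f)^{1+1/\tau}$.

By (12) and convexity, $\{\operatorname{Var}_\pi(P^tf)\}^{-1/\tau}$ increases by at least $c/\tau$ at each step. Hence $U_t\le C(1+t)^{-\tau}$. Since $\zeta_t$ decays geometrically, (10) and (11) give $\mathcal D_t=O(t^{-\tau})$.

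*4. Lower bound for $k<r<n$.* For $u\ge1$, let $F_u=\{\|y'\|\le1,\ \|y''\|^2\ge u\}$. Integration gives $\pi(F_u)\asymp u^{-\kappa}$, and Theorem 2 gives $\alpha\le Cu^{-\gamma}$ on $F_u$.

By the symmetry of $J$, accepted moves carry mass at most $C_2\int_{F_u}\alpha\,d\pi$ from $\nu_t$ into $F_u$ in one step. Therefore
$$\nu_t(F_u)\le\nu_1(F_u)+\frac{p_0(F_u)}{\alpha(y_0)}+C_2\,t\int_{F_u}\alpha\,d\pi\le\{o(1)+C_3\,tu^{-\gamma}\}\,\pi(F_u),\tag{13}$$
where $o(1)\to0$ as $u\to\infty$, uniformly in $t$. Take $u=(4C_3t)^{1/\gamma}$. For large $t$, we have $y_0\notin F_u$ and $\nu_t(F_u)\le\pi(F_u)/2$. Hence $\mathcal D_t\ge\pi(F_u)/2\ge ct^{-\tau}$. $\square$

*Proof of Corollary 1:* Center $f$. Since $P\succeq0$, the limit equals $2\sum_{t\ge0}\langle f,P^tf\rangle-\langle f,f\rangle$. The terms are $O(t^{-\tau})$ by Step 3 above, which settles the case $\tau>1$.

For the converse, we relate the variance to holding times, as in [11]. For any $\psi\in L^2(\pi)$, the spectral theorem gives
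$$\sum_{t\ge0}\langle f,P^tf\rangle\ge2\langle f,\psi\rangle-\mathcal E(\psi)\ge2\langle f,\psi\rangle-2\int\alpha\psi^2\,d\pi .$$
Take $\psi=f\,1_{\alpha>\epsilon}/(2\alpha)$ and let $\epsilon\downarrow0$. The sum is then at least $\frac12\int f^2\alpha^{-1}d\pi$.

A centered indicator of a bounded set of positive volume is a nonzero constant on $F_u$ for large $u$. So $\int_{F_u}f^2\alpha^{-1}d\pi\ge cu^{\gamma-\kappa}$. If $\tau\le1$, this does not tend to zero although $F_u\downarrow\emptyset$. Hence $f^2/\alpha$ is not integrable. The last assertion follows from the formula for $\tau$. $\square$

*Proof of Proposition 1:* For each $\theta$, choose a $d$-dimensional subspace of $\ker M_\theta\cap\operatorname{range}(H)$. On this subspace the marginal of $g_\theta$ has covariance $\sigma^{-1}I$, and that of $h_\theta$ has covariance at most $(\sigma+\mu\lambda_r)^{-1}I$.

The set $F_u$ projects into the unit ball of the subspace. By the Cauchy–Schwarz inequality, passing to marginals cannot decrease the affinity. Applying (4) to the marginals, we obtain
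$$g_\theta(F_u)\le C\sigma^{d/2},\qquad\mathcal B_\theta\le C\{\sigma/(\sigma+\mu)\}^{d/4}.$$
Under $h_\theta$, the components $y'$ and $y''$ are independent, and $y''\sim\mathcal N(0,\sigma^{-1}I)$. Thus $h_\theta(F_u)\le C(\sigma+\mu)^{r/2}e^{-\sigma u/4}$.

Integrate (7) over $F_u$, and use $\int_{F_u}\sqrt{h_\theta g_\theta}\le\sqrt{h_\theta(F_u)g_\theta(F_u)}$ together with (6). Since $\beta_1>(r+d)/4$,
$$\int_{F_u}\alpha\,d\pi\le C\iint\mu^{\beta_1-(r+d)/4-1}\sigma^{\kappa+d/2-1}e^{-b_\mu\mu-\sigma u/8}\,d\mu\,d\sigma\le Cu^{-d/2}\,\pi(F_u).$$

The law of $y_0$, and hence that of every $y_t$, is at most $C\pi$. For large $u$, the initial law gives no mass to $F_u$. As in (13), $\Pr(y_t\in F_u)\le Ctu^{-d/2}\pi(F_u)$. Taking $u=(2Ct)^{2/d}$ gives $\mathcal D_t\ge ct^{-2\kappa/d}$. $\square$

*Proof of Theorem 4:* We drop the subscript $\theta$. Since $\bar\alpha=\iint\min\{h(y)g(z),g(y)h(z)\}\,dy\,dz$, the rejection rate is the total variation distance between $h\otimes g$ and $g\otimes h$. These measures have affinity $\mathcal B^2$. Marginalization and the Cauchy–Schwarz inequality give, respectively,
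$$\|h-g\|_{TV}\le1-\bar\alpha\le(1-\mathcal B^4)^{1/2}.\tag{14}$$

*1. A deterministic bound.* Put $E=H-\widehat H$, so that $\hat y-\bar y=\mu\widehat\Lambda^{-1}E\bar y$. Let $\xi_i$ be the eigenvalues of $\Lambda^{-1}\widehat\Lambda$. By (3),
$$-4\log\mathcal B\le(\hat y-\bar y)^\top\widehat\Lambda(\hat y-\bar y)+\sum_i\log\frac{(1+\xi_i)^2}{4\xi_i}\le\frac{\mu^2}\sigma\|E\bar y\|^2+\frac14\sum_i(\xi_i+\xi_i^{-1}-2).$$
The last sum equals $\mu^2\operatorname{tr}(E\widehat\Lambda^{-1}E\Lambda^{-1})$, which is at most $(\mu/\sigma)^2\|E\|_F^2$. With $G(u)=(1-e^{-u^2})^{1/2}$, we obtain
$$1-\bar\alpha\le G\Big(\frac\mu\sigma\big\{\sigma\|E\bar y\|^2+\tfrac14\|E\|_F^2\big\}^{1/2}\Big).$$
The function $G$ is increasing on $[0,\infty)$. It is concave because $G'(u)^2=u^2e^{-u^2}/(e^{u^2}-1)$ is decreasing.

*2. Averaging.* For fixed $b$, use $\|E\bar y\|\le\|E\|_F\|\bar y\|$. If $b$ is drawn from the model, then $\bar y=\mathbb E[y\mid b]$ has second moment matrix at most $\sigma^{-1}I$. Hence $\mathbb E_b[\sigma\|E\bar y\|^2]\le\|E\|_F^2$.

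For spectral truncation, $(\mu/\sigma)\|E\|_F=\Delta_k$. For the randomized approximation,
$$\|E\|_F^2=\|(I-QQ^\top)H\|_F^2+\|QQ^\top H(I-QQ^\top)\|_F^2\le2\|(I-QQ^\top)H\|_F^2 .$$
Under our assumptions on $k$ and $p$, [14, Theorem 10.5] states that
$$\mathbb E_\Omega\|(I-QQ^\top)H\|_F\le\Big(1+\frac k{p-1}\Big)^{1/2}\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}.$$
Jensen's inequality now proves (a).

*3. The lower bound.* Project $\sqrt\sigma\,y$ onto an $(n-k)$-dimensional subspace of $\ker M$. Under $g$ the projection has covariance $I$. Under $h$ its covariance $\Sigma$ is a compression of $\sigma\Lambda^{-1}$. By Cauchy interlacing, the $j$th smallest eigenvalue of $\Sigma$ is at most $(1+\rho_{k+j})^{-1}$. Therefore
$$\|\Sigma-I\|_F^2\ge\sum_{j>k}\frac{\rho_j^2}{(1+\rho_j)^2}\ge\frac14\min\{1,\Delta_k^2\}.$$

Taking the difference of two independent copies, divided by $\sqrt2$, removes the means. It follows that $\|\mathcal N(0,\Sigma)-\mathcal N(0,I)\|_{TV}\le2\|h-g\|_{TV}$. By [12, Theorem 1.1], the left side is at least $\frac1{100}\min\{1,\|\Sigma-I\|_F\}$ for every positive definite $\Sigma$. With (14), this proves (b). $\square$
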